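# Assumptions That Make Causal Models Experimentally Distinguishable

Claude

*Autonomous unpublished manuscript*

In the presence of unmeasured common causes, experiments on one variable at a time identify a causal model under some assumptions about its mechanisms but not under others. For assumptions about how a variable responds to its disturbance, I determine exactly which ones suffice. Of the four outcome distributions of two populations under two treatments, three must determine the fourth. If they do, passive observation and single-intervention experiments identify the causal structure and the result of every other experiment, for any number $N$ of variables. If they do not, even all experiments on up to $N-2$ variables leave causal effects undetermined. I then classify the assumptions that qualify. Among those that place no restriction on the result of a randomized trial, no structural assumption qualifies for discrete variables, and under mild regularity only rank preservation qualifies for real-valued ones.

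**1. Introduction.** Randomizing a variable detaches it from its causes, measured or not. It does not tell us which part of the variable's effect is direct. Suppose that $X$ causes $Y$, that $Y$ causes $Z$, and that $X$ and $Y$ each share an unmeasured cause with $Z$. An experiment on $X$ leaves $Y$ confounded, and an experiment on $Y$ leaves $X$ confounded. Eberhardt (2013), building on Hyttinen, Eberhardt, and Hoyer (2011), gives two models of this kind, one with an edge $X\to Z$ and one without, that generate the same distributions under passive observation and under every single intervention. With $N$ variables one can settle such questions by intervening on $N-1$ of them at once, but this is rarely possible.

Several assumptions are known to remove the need for large experiments. Linearity is one (Eberhardt, Hoyer, and Scheines 2010; Hyttinen, Eberhardt, and Hoyer 2012), and a noisy-or parameterization is another (Hyttinen et al. 2011). Saengkyongam and Silva (2020) added nonlinear equations with additive Gaussian noise. Kekić, Garrido Mejia, and Schölkopf (2025) obtained a result of a different kind, for outcomes that are sums of separately confounded contributions. Each result has its own proof, and each gives only a sufficient condition. Eberhardt (2013, sec. 2) left open what kind of assumption is necessary. He also saw no clear ordering between the strength of assumptions and the size of experiments.

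One might expect a gradual trade, in which weaker assumptions call for experiments on two variables, then three, and so on. I will show that there is no such trade for assumptions that constrain how each variable responds to its disturbance while leaving the confounding, and the interactions among the measured causes, unrestricted. Either single interventions suffice or nothing short of $N-1$ simultaneous interventions does. A condition on one variable at a time decides between the two cases. Section 2 states this result, and section 3 determines which assumptions meet the condition. The proofs are in the appendixes.

**2. A Dichotomy.** To quantify over assumptions we need to say what an assumption is. Let $V=\{1,\dots,N\}$ index the observed variables, with $N\ge3$. Each $X_j$ has a reference distribution $\lambda_j$, not a point mass, which is used when $X_j$ is randomized. It also has an unobserved disturbance $U_j$, of any dimension, with reference distribution $\rho_j$. All spaces are standard Borel. I write $\mu\sim\rho$ when two distributions have the same null sets, and I drop the index $j$ where possible.

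A *population* is a distribution $\mu\sim\rho$ of the disturbance. A *mechanism* is a conditional distribution $K$ of $X$ given $U$. It produces the outcome distribution $\mu K$ in population $\mu$. I require that $\rho K\sim\lambda$, so that no mechanism makes a range of values impossible. Mechanisms that agree almost everywhere are identified.

An *assumption* is a set $\mathcal K$ of mechanisms, at least one of which depends on the disturbance. It is *structural* if all its mechanisms are functions $X=f(U)$. I consider all structural assumptions, and all assumptions whatever for variables with finitely many values. Different variables may be subject to different assumptions.

A *model* consists of a joint distribution $\nu\sim\rho_1\times\dots\times\rho_N$ of the disturbances and, for each $j$, a measurable assignment of a mechanism $K_j^x\in\mathcal K_j$ to each setting $x$ of the other variables. The disturbances may be arbitrarily dependent. The model must be acyclic: in some order of the variables, which is not known in advance, $K_j^x$ depends only on the predecessors of $X_j$. The *causal structure* contains the edge $X_i\to X_j$ unless redrawing $x_i$ almost never changes $K_j^x$. Faithfulness is not assumed.

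An *experiment* is a set $J\subseteq V$ of variables that are randomized independently, and $J=\emptyset$ is passive observation. Two models *agree* on $J$ if they give the observed variables the same joint distribution in that experiment. Following Hyttinen et al. (2012), a set of experiments satisfies the *pair condition* if for all $i\ne j$ it has a member that contains $i$ but not $j$. The $N$ single interventions satisfy it, as do $2\lceil\log_2N\rceil$ suitably chosen larger experiments.

Now take two populations and two mechanisms, as in table 1.

| | Mechanism $K_0$ | Mechanism $K_1$ |
|---|---|---|
| Population $\mu_0$ | $p_{00}=\mu_0K_0$ | $p_{01}=\mu_0K_1$ |
| Population $\mu_1$ | $p_{10}=\mu_1K_0$ | $p_{11}=\mu_1K_1$ |

Table 1.

An assumption has the *three-cell property* if any two such tables that agree in $p_{00}$, $p_{01}$, and $p_{10}$ also agree in $p_{11}$. This is the inference made in a difference-in-differences study, with no commitment to a particular formula. Here are three examples.

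(i) With additive noise, $X=\theta+U$ in $\mathbb R^d$, a unique translation carries $p_{00}$ to $p_{01}$. The same translation carries $p_{10}$ to $p_{11}$.

(ii) With a noisy-or, the probability of $X=0$ is a factor for the population times a factor for the mechanism. So $p_{11}(0)=p_{10}(0)p_{01}(0)/p_{00}(0)$, as in Cheng's (1997) account of causal power.

(iii) Let $H$ be the group of increasing bijections of $\mathbb R$ that are locally absolutely continuous together with their inverses. *Rank preservation* is the assumption $\{g\circ t:g\in H\}$, for a fixed real-valued mechanism $t$. Here the distribution functions satisfy $F_{11}=F_{10}\circ F_{00}^{-1}\circ F_{01}$, the changes-in-changes formula of Athey and Imbens (2006).

To see why the property matters, return to $X$, $Y$, and $Z$. In the experiment on $Y$, the units with $X=x$ form one population that is observed under the setting $(x,y)$ for every $y$. This supplies a complete first row. In the experiment on $X$, the units that are assigned $x$ and go on to have $Y=y'$ form a second population, observed only under $(x,y')$. The three-cell property tells us what they would have shown under $(x,y)$. Averaging over $y'$ reassembles the whole population and gives the result of the double intervention.

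The base case of Saengkyongam and Silva (2020) contains an additive instance of this step. Related arguments appear in mediation analysis (Wunsch and Strobl 2018; Huber, Schelker, and Strittmatter 2022). The main theorem says that the step can always be iterated, and that when it is unavailable no other method can take its place.

**Theorem 1.**

(a) *Suppose that every $\mathcal K_j$ has the three-cell property. If two models agree on a set of experiments that satisfies the pair condition, then they have the same causal structure, and they agree on every experiment that contains a member of that set. If they also agree under passive observation, they agree on all experiments.*

(b) *Suppose that some $\mathcal K_j$ lacks the three-cell property. Then there are two models that disagree on the experiment $V\setminus\{j\}$ and agree on every other experiment.*

Part (a), proved in appendix A, passes to any smaller class of models. It therefore contains the linear, noisy-or, and additive Gaussian results, for acyclic models with positive distributions. It also covers systems that mix discrete, continuous, and vector-valued variables.

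Part (b), proved in appendix B, amplifies a single ambiguous table into a counterexample of any size. The two models differ in what they predict for a certain population at a certain setting of the causes. The confounding is arranged so that this population never occurs at that setting if even one cause takes its value naturally.

Part (b) concerns causal effects. The structure itself can sometimes be found when the effects cannot. Suppose that a variable reports both whether $U<\theta$, for $U$ in $(0,1)$, and the toss of an independent coin with bias $\theta$. The three-cell property fails, since the probability of $U<1/3$ does not fix that of $U<2/3$. But the coin displays the mechanism, and hence what the mechanism depends on.

This cannot happen under a *saturated* assumption, one such that for every population $\mu$ and every $p\sim\lambda$ some $K\in\mathcal K$ has $\mu K=p$. Saturated assumptions are nonparametric in a strict sense: apart from positivity, they exclude no result of a randomized trial. Rank preservation is saturated. So is the binary threshold model $X=\mathbf 1[U<\theta]$.

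**Theorem 2.** *If all the assumptions are structural and saturated, the two models in theorem 1(b) can be chosen so that one has an edge into $X_j$ that the other lacks. This edge shows up as a dependence in the experiment $V\setminus\{j\}$.*

**3. The Assumptions That Qualify.** The criterion is restrictive enough that its solutions can be described (see app. C). In the next theorem, transformations are invertible, preserve null sets, and are identified when they agree almost everywhere.

**Theorem 3.** *Let $\mathcal K$ be structural and saturated, and let $t\in\mathcal K$.*

(a) *$\mathcal K$ has the three-cell property if and only if $\mathcal K=\{g\circ t:g\in G\}$, where $G$ is a group of transformations in which, for any $p,q\sim\lambda$, exactly one element carries $p$ to $q$.*

(b) *If $\lambda$ has an atom, and in particular if the variable is discrete, $\mathcal K$ lacks the property.*

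(c) *Suppose that $\lambda$ and $\rho$ have the null sets of Lebesgue measure on $\mathbb R$ and $\mathbb R^d$, that all mechanisms are continuous, and that $t$ is locally Lipschitz. Then $\mathcal K$ has the property if and only if it is rank preservation, $\mathcal K=\{g\circ t:g\in H\}$.*

Part (a) is analogous to the classical quadrangle criterion for the multiplication table of a group (see Dénes and Keedwell 1974). Transformation groups have been used to give sufficient conditions for identifying counterfactuals (Dance and Bloem-Reddy 2024). Here the group is forced by the demand for identifiability. Combining the three theorems gives the following.

**Corollary.** *Under assumptions of the kind described in theorem 3(c), the experiments on at most $N-2$ variables identify the causal structure of every model if and only if every assumption is rank preservation. In that case single interventions already suffice.*

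For discrete variables, theorem 3(b) directs us to assumptions that are not both structural and saturated. A mechanism for a binary variable is given by the function $k(u)=P(X=1\mid U=u)$. Call an assumption *connected* if these functions form a connected subset of $L^1(\rho)$, as they do when causal strength varies continuously.

**Theorem 4.** *A connected assumption for a binary variable has the three-cell property if and only if, for some fixed nonconstant function $t$, one of the following holds:*

(i) *every mechanism has the form $k=a+t$, for a number $a$;*

(ii) *$t\ge0$, and there is a fixed number $c$ such that every mechanism has the form $k=c+at$, for a number $a\neq0$.*

*If such an assumption has more than one mechanism, and one of them, $k$, takes only the values 0 and 1, then either all its mechanisms have the noisy-or form $1-r(1-k)$ or all have the noisy-and form $rk$, with $0<r\le1$.*

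It is thus no accident that the first positive results concerned linear and noisy-or models. Logistic and probit links, $k(u)=\Phi(\theta+u)$ with $\theta\in\mathbb R$, fail the test. For them the variance of $k$ tends to zero as its mean tends to either 0 or 1, which is impossible under (i) or (ii). Affine relations between risks are familiar from work on collapsible effect measures (Daniel, Zhang, and Farewell 2021; Colnet et al. 2023), and the first step of the proof is of that kind. Theorem 4 shows that identification requires more: the affine relations must all be translations or all share a fixed point.

**4. Interventionism.** Woodward (2003) defines a direct cause by an experiment on all variables other than the effect. Eberhardt (2013, sec. 3) shows that this definition can miss a dependence in the underlying mechanism, because two different mechanisms may produce the same outcome distribution in the population at hand. The three-cell property excludes such cases (lemma 1), so under it the two notions of direct cause coincide.

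But the adequacy of the definition must be distinguished from the possibility of applying it. In threshold models, different mechanisms always produce different distributions, so the definition misses nothing. Yet by theorems 2 and 3(b), no collection of smaller experiments can in general replace the one that the definition mentions.

What it takes to replace that experiment is a premise about extrapolation. The three-cell property says that a trial in one population, together with the untreated outcomes in another, determines what the treatment would do in the second. This is usually regarded as a matter of external validity, to be taken up after the causal relations in the study population are known. Theorem 1 shows that an investigator limited to small experiments needs the same premise to establish those relations in the first place.

The necessity results have limits. They concern the worst case, and I do not claim that the counterexamples are faithful. They also do not apply to assumptions that restrict the confounding or the way in which measured causes interact, such as those of Kekić et al. (2025). What they show is that anyone who wants a guarantee without the three-cell property must impose some further restriction of this sort.

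## Appendix A

For mechanisms $K,K'$ let
$$L(K,K')=\{(\mu,\mu'):\ \mu,\mu'\text{ are populations and }\mu K=\mu'K'\}.$$
The three-cell property says that if $L(K_0,K_0')$ meets $L(K_1,K_1')$, then the first set is contained in the second. By symmetry, it says that *any two of these sets that meet are equal*.

It is convenient to consider *regimes*, in which each variable is natural, randomized, or *frozen*. A frozen variable is generated from its disturbance by one fixed mechanism, whatever the other variables do. The following fact will be used throughout.

(P) *If, in some regime, the variables in $A$ respond to no observed variable outside $A$, and $j\notin A$, then $(X_A,U_j)$ has a distribution with the null sets of $\lambda_A\times\rho_j$. Hence the conditional distribution of $U_j$ given $X_A$ is almost surely a population.*

Indeed, replacing $\nu$ by $\prod_i\rho_i$ does not change the null sets of $(U,X)$. After this replacement $X_A$ is independent of $U_j$, and each $X_i$ in $A$ has, given the earlier ones, a distribution with the null sets of $\lambda_i$. It also follows that changing $K_j^x$ on a null set of settings changes no experimental distribution.

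For the rest of this appendix, all assumptions have the three-cell property, and $M,M'$ are models that agree on a set $\mathcal E$ satisfying the pair condition. Primes refer to $M'$.

**Lemma 1:** If $\mu K=\mu\tilde K$ for one population $\mu$, then $K=\tilde K$.

**Proof:** $L(K,\tilde K)$ meets $L(K,K)$, so $\mu K=\mu\tilde K$ for every population. Taking $\mu=\rho$ and $\mu\propto(1+\mathbf 1_E)\rho$ gives $\int_EK(u,B)\,d\rho=\int_E\tilde K(u,B)\,d\rho$ for all $E$ and $B$. QED

**Lemma 2:** After changes on null sets, $M$ and $M'$ have a common causal order.

**Proof:** Let $n$ be last in the order of $M$. We remove the dependence on $x_n$ from the mechanisms of $M'$, going through the successors of $n$ in the order of $M'$. Let $j$ be the next one, and let $A$ consist of its predecessors other than $n$. No variable in $A$ now responds to $X_n$. Choose $J\in\mathcal E$ with $n\in J$ and $j\notin J$.

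In $M'$, under $J$, the variable $X_n$ is independent of $(X_A,U)$. So the conditional distribution of $X_j$ given $(x_A,x_n)$ is $\pi(x_A)K_j'^{\,(x_A,x_n)}$, where $\pi(x_A)$ is a population. In $M$, under $J$, the variable $X_n$ is independent of all the others together. Since the models agree, this conditional distribution is almost everywhere a function of $x_A$ alone. By lemma 1 and Fubini's theorem, there is a value $z$ with $K_j'^{\,(x_A,x_n)}=K_j'^{\,(x_A,z)}$ almost everywhere. Replace the former by the latter.

At the end, $n$ can be placed last in $M'$ as well. The models obtained by deleting $n$ agree on $\{J\setminus\{n\}:J\in\mathcal E\}$, which satisfies the pair condition. Induction on the number of variables completes the proof. QED

Number the variables in the common order.

**Lemma 3:** For each $j$, the set $L(x)=L(K_j^x,K_j'^{\,x})$ is the same for almost all $x=(x_1,\dots,x_{j-1})$.

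**Proof:** We show, for $i=j-1,\dots,0$, that there is a set $\Omega_i$ of full measure on which $L(x)$ is determined by $x_{\le i}$. This is trivial for $i=j-1$, and the case $i=0$ is the lemma.

Suppose it holds for some $i\ge1$. Choose $J\in\mathcal E$ with $i\in J$ and $j\notin J$. For $l<j$, let $\pi_l(x_{\le l})$ be the pair of conditional distributions of $U_j$ given $X_{\le l}=x_{\le l}$ in the two models under $J$. By (P) it is a pair of populations. The models give $X_j$ the same conditional distribution, so $\pi_{j-1}(x)\in L(x)$ almost everywhere. They also give its predecessors the same distribution $P$, so
$$\pi_i(x_{\le i})=\int\pi_{j-1}(x_{\le i},y)\,P(dy\mid x_{\le i}),$$
with the same weights in both components.

For almost every $x$ and almost every $y$, both $x$ and $(x_{\le i},y)$ lie in $\Omega_i$, and the integrand lies in $L(x_{\le i},y)=L(x)$. The equation defining $L(x)$ is linear. Hence $\pi_i(x_{\le i})\in L(x)$ almost everywhere.

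Since $X_i$ is randomized, $\pi_i(x_{\le i})=\pi_{i-1}(x_{<i})$ almost everywhere. Let $\Omega_{i-1}$ be a set of full measure on which $\pi_{i-1}(x_{<i})\in L(x)$. If two of its points share their first $i-1$ coordinates, their sets $L$ meet and are therefore equal. QED

**Proof of theorem 1(a):** For each $j$ choose a setting $x^*$ at which $L(x)$ takes its almost constant value. To freeze $X_j$, use $K_j^{x^*}$ in $M$ and $K_j'^{\,x^*}$ in $M'$.

Consider two regimes that differ only in whether $X_j$ is natural or frozen, and in which no later variable is natural. In each model, $(X_{V\setminus\{j\}},U_j)$ has the same distribution in both regimes. The models agree in the first regime if and only if they agree on $X_{V\setminus\{j\}}$ and their pair of conditional distributions of $U_j$ given $X_{V\setminus\{j\}}$ lies almost surely in $L(x)$. For the second regime the condition is the same, with $L(x^*)$ in place of $L(x)$. By lemma 3, the models agree in one regime if and only if they agree in the other.

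Let $J\supseteq J_0\in\mathcal E$. Start from $J_0$ and freeze the natural variables, from last to first. No variable now responds to any other. Randomizing the variables in $J\setminus J_0$ therefore just replaces their coordinates by independent draws. Then make the variables outside $J$ natural again, from first to last. Every step preserves agreement, and the final regime is the experiment $J$.

In particular, the models agree on $V\setminus\{j\}$, which contains a member of $\mathcal E$. So $\nu_jK_j^x=\nu_j'K_j'^{\,x}$ on a set of full measure, where $\nu_j,\nu_j'$ are the marginal distributions of $U_j$. For $x,y$ in this set, lemma 1 shows that $K_j^x=K_j^y$ if and only if $K_j'^{\,x}=K_j'^{\,y}$. Thus the causal structures coincide. QED

## Appendix B

**Lemma 4:** Suppose that $\mathcal K$ lacks the three-cell property, and let $C\ge1$. There are $K_0,K_1,K_0',K_1'\in\mathcal K$, a signed measure $\Delta\ne0$, and populations $\mu_s,\mu_s'$ depending affinely on $s\in[-C,C]$, such that
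$$\mu_sK_0=\mu_s'K_0',\qquad \mu_sK_1-\mu_s'K_1'=s\Delta.\tag{1}$$

**Proof:** There are sets $L_0=L(K_0,K_0')$ and $L_1=L(K_1,K_1')$ and pairs $(\mu,\mu')\in L_0\cap L_1$ and $(\pi,\pi')\in L_0\setminus L_1$. We first find signed measures $\sigma,\sigma'$, with bounded densities relative to $\mu,\mu'$, such that
$$\sigma K_0=\sigma'K_0',\qquad\sigma K_1\ne\sigma'K_1'.\tag{2}$$

If the variable has finitely many values, the linear map $(\sigma,\sigma')\mapsto(\sigma K_0-\sigma'K_0',\ \sigma K_1-\sigma'K_1')$ is continuous in total variation and has finite-dimensional range. The image of the pairs with bounded densities is a subspace and hence closed. These pairs approximate $(\pi,\pi')$, so one of them has the same image as $(\pi,\pi')$. It satisfies (2).

If the assumption is structural, $K_0$ and $K_0'$ are functions $f$ and $f'$. Since $\pi f=\pi'f'$, there are random variables $W,W'$ with distributions $\pi,\pi'$ and $f(W)=f'(W')$. To obtain them, draw the common value first and then draw each conditionally on it. Restrict their joint distribution to the event that $(d\pi/d\mu)(W)$ and $(d\pi'/d\mu')(W')$ are both at most $n$. The two marginals have bounded densities and satisfy the equality in (2). They converge to $\pi,\pi'$ in total variation, so for large $n$ they also satisfy the inequality.

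By the equality in (2), $\sigma$ and $\sigma'$ have the same total mass. Subtracting a multiple of $(\mu,\mu')$ makes this mass zero and preserves (2). Rescale so that the densities are at most $1/(2C)$ in absolute value, and put $\mu_s=\mu+s\sigma$ and $\mu_s'=\mu'+s\sigma'$. QED

Both constructions below have the same form. Let the assumption that lacks the property be $\mathcal K_N$, and put $m=N-1$. In both models $U_1,\dots,U_m$ are independent with distributions $\rho_i$, and $X_1,\dots,X_m$ have the same mechanisms. For a bounded function $\psi$ of $U_1,\dots,U_m$, apply lemma 4 with $C\ge\sup|\psi|$. Give $U_N$ the conditional distribution $\mu_\psi$ in $M$ and $\mu'_\psi$ in $M'$. Both joint distributions have the required null sets.

The variable $X_N$ comes last, so the models agree whenever it is randomized. In any other experiment $J$, the conditional distributions of $U_N$ given $X_{\le m}=x$ are $\mu_\gamma$ and $\mu'_\gamma$, where
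$$\gamma=E_J[\psi\mid X_{\le m}=x]$$
is the same in both models.

**Proof of theorem 1(b):** Give each $X_i$, $i\le m$, one fixed mechanism that depends on $U_i$. There are a set $B_i$ of positive probability and a bounded function $h_i$ with
$$E\,h_i(U_i)=1,\qquad E[h_i(U_i)\mid X_i=x_i]=0\quad\text{for }x_i\in B_i.$$
In the structural case, take any $B_i$ with probability strictly between 0 and 1, and let $h_i$ be a multiple of the indicator that the mechanism's value falls outside $B_i$. In the finite case, take $B_i=\{b\}$ with $k(u)=P(X_i=b\mid u)$ nonconstant, and solve $Eh_i=1$, $E[h_ik]=0$ in the span of $1$ and $k$.

Let $\psi=\prod_ih_i(U_i)$ and $B=\prod_iB_i$. In $M$, let $X_N$ use $K_1$ on $B$ and $K_0$ elsewhere. In $M'$ use $K_1'$ and $K_0'$. By (1), the conditional distributions of $X_N$ agree outside $B$, whatever $\gamma$ is. Moreover,
$$\gamma=\prod_{i\le m,\ i\notin J}E[h_i(U_i)\mid X_i=x_i].$$
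On $B$ this is 0 unless all of $X_1,\dots,X_m$ are randomized, in which case it is 1. By (1), the models disagree in that experiment and in no other. QED

**Proof of theorem 2:** For each $i=2,\dots,m$ we first find mechanisms $f_i^0,f_i^1$, a set $B_i$ of positive measure, and bounded functions $h_i^0,h_i^1$ of mean 1 such that, for $x\in B_i$,
$$E[h_i^a(U_i)\mid f_i^b(U_i)=x]=\begin{cases}0&\text{if }a=b,\\1&\text{if }a\ne b.\end{cases}\tag{3}$$

Drop the index $i$, and take a set $D$ with $0<\lambda(D)<1$. By saturation there are $f^0,f^1$ with $\rho(f^0\in D)=1/4$ and $\rho(f^1\in D)=1/2$. The events
$$S=\{f^1\in D,\ f^0\notin D\},\qquad O=\{f^1\notin D,\ f^0\notin D\}$$
each have probability at least $1/4$. The function $r(x)=\rho(S\mid f^1=x)$ has conditional mean at least $1/2$ given $f^1\in D$. So $B_i=\{x\in D:r(x)\ge1/4\}$ has positive measure.

Let $g=1/r(f^1)$ on $S\cap\{f^1\in B_i\}$ and $g=0$ elsewhere. For $x\in B_i$ we have $E[g\mid f^1=x]=1$ and $E[g\mid f^0=x]=0$. Thus $h^0=g+\kappa_0\mathbf 1_O$ and $h^1=1-g+\kappa_1\mathbf 1_O$ satisfy (3), and the constants can be chosen to make both means 1.

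Next take a set $B_1$ with $0<\lambda_1(B_1)<1$ and a mechanism $f_1$ for $X_1$. Put $I=\mathbf 1[f_1(U_1)\in B_1]$. By saturation, $\tau=EI$ can be any number in $(0,1)$. Write $a=\mathbf 1[x_1\in B_1]$ for the actual value $x_1$, whether natural or randomized, and let $X_i=f_i^a(U_i)$ for $i=2,\dots,m$. Define
$$R^b=\prod_{i=2}^mh_i^b(U_i),\qquad\psi=IR^0+(1-I)(1-R^1).$$
The function $\psi$ has a bound that does not depend on $\tau$, so lemma 4 can be applied before $\tau$ is chosen. By saturation there is $K_1''\in\mathcal K_N$ with $\mu_1'K_1''=\mu_1K_1$. Hence, for some signed measure $\Delta''$,
$$\mu_sK_1-\mu_s'K_1''=(s-1)\Delta''.\tag{4}$$

Let $B$ be the set of settings with $x_i\in B_i$ for all $i=2,\dots,m$. In $M$, let $X_N$ use $K_1$ on $B$ and $K_0$ elsewhere, so that there is no edge $X_1\to X_N$. In $M'$, let it use $K_0'$ outside $B$. On $B$ let it use $K_1'$ if $a=0$ and $K_1''$ if $a=1$.

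Outside $B$ the models agree by (1). Given $X_{\le m}=x\in B$, the disturbances $U_1,\dots,U_m$ remain independent, and (3) gives $E[R^{1-a}\mid x]=1$. Therefore
$$\gamma=\begin{cases}E[I\mid x]\,E[R^0\mid x]&\text{if }a=0,\\1-E[1-I\mid x]\,E[R^1\mid x]&\text{if }a=1.\end{cases}$$
If $X_1$ is not randomized, then $I=a$. If one of $X_2,\dots,X_m$ is not randomized, then $E[R^a\mid x]=0$. In either case $\gamma=a$, and the models agree by (1) and (4).

If all of $X_1,\dots,X_m$ are randomized, then $\gamma=\tau$. On $B$, the distribution of $X_N$ in $M'$ is then $\mu_\tau K_1-\tau\Delta$ for $a=0$ and $\mu_\tau K_1-(\tau-1)\Delta''$ for $a=1$. Since $\Delta\ne0$, these coincide for at most one $\tau$. Choose any other. Then $X_N$ depends on $X_1$, given the other variables, in this experiment in $M'$ but not in $M$. QED

## Appendix C

Expectations are taken under $\rho$. Both classifications start from one consequence of the three-cell property. Since $L(K,K)$ and $L(\tilde K,\tilde K)$ both contain $(\rho,\rho)$, they are equal, and so
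$$\mu K=\rho K\quad\text{implies}\quad\mu\tilde K=\rho\tilde K.\tag{5}$$

**Proof of theorem 3:** (a) Assume the property, and let $f\in\mathcal K$. For a set $B$, put $\phi=\mathbf 1_B(f)-E[\mathbf 1_B(f)\mid t]$ and $\mu=(1+\phi/2)\rho$. Then $\mu t=\rho t$. By (5), $0=E[\phi\mathbf 1_B(f)]=E\phi^2$. As $B$ is arbitrary, $f=g\circ t$ almost everywhere for some measurable $g$. By symmetry $t$ is a function of $f$. Since $\rho t\sim\lambda\sim\rho f$, the map $g$ is a transformation. Thus $\mathcal K=\{g\circ t:g\in G\}$ for a set $G$ of transformations that contains the identity.

For any assumption of this form, $L(g\circ t,g'\circ t)$ consists of the pairs for which $g'^{-1}g$ carries $\mu t$ to $\mu't$. Reweighting $\rho$ by functions of $t$ shows that $\mu t$ ranges over all $p\sim\lambda$. Two transformations that act alike on all such $p$ are equal, as in lemma 1. So the three-cell property says exactly that two elements of $G^{-1}G$ are equal whenever they act alike on one $p$.

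This holds for a group of the stated kind. Conversely, suppose it holds. By saturation, for any $p,q\sim\lambda$ some element of $G$ carries $p$ to $q$. Hence each element of $G^{-1}G$ acts on $\lambda$ like some element of $G\subseteq G^{-1}G$, and so equals it. Thus $G^{-1}G=G$, which makes $G$ a group, and the element carrying $p$ to $q$ is unique.

(b) A transformation preserves the mass of the largest atom. If $\lambda$ has an atom, this mass varies among the distributions $p\sim\lambda$, so no group as in (a) exists.

(c) For $p,q\sim\lambda$, the only element of $H$ that carries $p$ to $q$ is $F_q^{-1}\circ F_p$. So rank preservation has the property. Conversely, let $G$ be the group given by (a). We show in three steps that $G=H$.

First, if $Q$ is an open ball and $S\subseteq t(Q)$ has positive Lebesgue measure, then so does $t^{-1}(S)\cap Q$. Choose $u,v\in Q$ such that $S\cap(t(u),t(v))$ has positive measure. The image of every sufficiently small translate of the segment $[u,v]$ meets $S$ in positive measure. Lipschitz functions on an interval map null sets to null sets, so each such translate meets $t^{-1}(S)$ in positive length. Fubini's theorem gives the claim.

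Second, every $g\in G$ agrees almost everywhere with a homeomorphism. Let $f$ be the continuous mechanism equal almost everywhere to $g\circ t$, and fix $y\in\mathbb R$. Since $\rho t\sim\lambda$, the sets $\{t<y\}$ and $\{t>y\}$ are nonempty and their union is dense. As $\mathbb R^d$ is connected, their closures share a point $u$. For each ball $Q$ around $u$, the interval $t(Q)$ is a neighborhood of $y$. By the first step, $g(z)$ lies in the closure of $f(Q)$ for almost every $z\in t(Q)$. Shrinking $Q$ shows that $g$ has the essential limit $f(u)$ at $y$.

A function with a finite essential limit at every point agrees almost everywhere with a continuous function. The same argument applies to $g^{-1}\in G$. The two continuous versions are inverse to each other almost everywhere and hence everywhere. Being monotone and preserving null sets, both are locally absolutely continuous.

Third, the increasing elements $G^+=G\cap H$ form a subgroup of index at most two in $G$. So $G^+$ has at most two orbits on the distributions $p\sim\lambda$. These orbits correspond to the cosets of $G^+$ in $H$. Thus $G^+$ has index at most two in $H$ and contains every square in $H$.

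It remains to see that the squares generate $H$. Suppose $s\in H$ satisfies $s(x)>x$ for all $x$. Define $\varphi\in H$ by $\varphi(x+n)=s^n(x\,s(0))$ for $0\le x<1$ and integers $n$. Then $\varphi(x+1)=s(\varphi(x))$, so $s$ is conjugate to a translation and is a square. For arbitrary $h\in H$, both $s(x)=\max(h(x),x)+1$ and $sh^{-1}$ are of this kind, and $h=(sh^{-1})^{-1}s$. Hence $H\subseteq G$, and the uniqueness in (a) gives $G=H$. QED

**Proof of theorem 4:** Identify each cell of table 1 with the probability of $X=1$. Under (i), $p_{11}=p_{10}+p_{01}-p_{00}$. Under (ii),
$$(p_{11}-c)(p_{00}-c)=(p_{10}-c)(p_{01}-c),$$
and $p_{00}\ne c$. So both forms have the property.

Conversely, assume the property. For $k,\tilde k\in\mathcal K$, let $\phi$ be the residual of $\tilde k$ after projection on the span of $1$ and $k$ in $L^2(\rho)$. It is bounded. Applying (5) to $(1+\varepsilon\phi)\rho$ for small $\varepsilon$ gives $E\phi^2=0$. So every mechanism is an affine function of every other, and none is constant. We can therefore write each as $p+bv$, where $v$ is a fixed bounded nonconstant function of mean zero and $b\ne0$.

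The means of $v$ in the various populations fill an open interval $T$ containing 0. In terms of these means, $L(p+bv,\ p'+b'v)$ is the part of the line
$$p+bs=p'+b's'$$
that lies in the square $T\times T$. By the three-cell property, two such lines that meet in the square coincide. The diagonal is one of them.

If $p=p'$, the line passes through the origin, so it is the diagonal and $b=b'$. Thus the mechanisms can be written $k_p=p+b(p)v$. By connectedness $p$ ranges over an interval. If this is a single point, (i) holds, so suppose it is not. For $p\ne q$, the line of $(k_p,k_q)$ must avoid the diagonal in the square:
$$p-q+(b(p)-b(q))s\ne0\quad\text{for all }s\in T.\tag{6}$$
Since $T$ is a neighborhood of 0, this makes $b$ Lipschitz.

For an interior point $q$ and small $h$, the line of $(k_{q+hb(q)},k_q)$ passes through $(0,h)$ and has slope $b(q+hb(q))/b(q)$. For any two interior points $q$, these slopes must therefore agree for all small $h$. So must the difference quotients
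$$\frac{b(q+hb(q))-b(q)}{hb(q)}.$$
A Lipschitz function is differentiable somewhere. Hence $b$ is differentiable at every interior point with the same derivative, and $b(p)=\alpha p+\beta$.

If $\alpha=0$, we have (i) with $t=\beta v$. Otherwise put $c=-\beta/\alpha$. Then $k_p=c+(p-c)(1+\alpha v)$, with $p\ne c$. By (6), $1+\alpha s>0$ on $T$, so $t=1+\alpha v\ge0$ almost everywhere, and (ii) holds.

Finally, let $k$ take only the values 0 and 1. Form (i) leaves no room for a second mechanism with values in $[0,1]$. Under (ii), $k-c$ has a single sign, so $c\le0$ or $c\ge1$. Any other mechanism is $c+r(k-c)$ with $r\ne1$, and it takes the values $c(1-r)$ and $1+(r-1)(1-c)$. If $c<0$ or $c>1$, these cannot both lie in $[0,1]$. So $c=1$ or $c=0$, which give the noisy-or and the noisy-and. QED
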